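\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage{fullpage}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Nc{{\mathcal N}}
\def\Pc{{\mathcal P}}
\def\Rc{{\mathcal R}}
\def\Wc{{\mathcal W}}
\def\Zc{{\mathcal Z}}
\def\e{\mathrm{e}}
\newcommand{\head}[1]{\par\vspace{2mm}\noindent\emph{#1}}
\newcommand{\step}[2]{\par\vspace{2mm}\noindent\textsc{Step #1.} \emph{#2}}

\title{The sharp modulus of equivalence between Gaussian-smoothed and classical Wasserstein distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how large the $p$-Wasserstein distance between two probability measures on $\R^d$ can be when their Gaussian-smoothed $p$-Wasserstein distance is at most $\varepsilon\leq1$. No bound on supports or moments is assumed. For unit variance, the answer is $(p+d)/\sqrt{p+d+\log(1/\varepsilon)}$ up to absolute constants, so the two distances are uniformly equivalent on the whole Wasserstein space. We also find the exact asymptotics as $\varepsilon\to0$, which on the line, for $1\leq p\leq2$, is $\pi/\sqrt{2\log(1/\varepsilon)}$. The constant comes from a sharp inequality of independent interest: if two characteristic functions agree on $D-D$, then the squared $2$-Wasserstein distance is at most the first Dirichlet eigenvalue of $D$. As an application, we show that over Zygmund classes $L^p(\log L)^\alpha$ Gaussian noise in the sample leaves the minimax risk asymptotically unchanged if $\alpha<p/2$, and worsens its order if $\alpha>p/2$.
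\end{abstract}

\section{Introduction}

\emph{Background and motivation.} Fix $d\geq1$ and $p\geq1$. We write $\Pc(\R^d)$ for the Borel probability measures on $\R^d$, and $\Pc_p(\R^d)$ for those with $M_p(\mu):=(\int|x|^p\mu(dx))^{1/p}<\infty$. The Wasserstein distance is given by
\[
\Wc_p^p(\mu,\nu) \ = \ \inf_\gamma\int_{\R^d\times\R^d}|x-y|^p\,\gamma(dx,dy),
\]
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$, see \cite{Vi09}. A common way of estimating $\Wc_p$ is to regularize both measures, compare the regularized versions, and add a term for the regularization. This paper studies how much of the distance can be lost in that procedure.

\head{Gaussian smoothing.} Let $\Nc_\sigma$ be the law of $\sigma Z$, where $Z$ is a standard normal vector in $\R^d$, and let $\varphi^\sigma$ be its density. The distance $\Wc_p^{(\sigma)}(\mu,\nu):=\Wc_p(\mu*\Nc_\sigma,\nu*\Nc_\sigma)$ satisfies
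\begin{equation}\label{Additive}
\Wc_p^{(\sigma)}(\mu,\nu) \ \leq \ \Wc_p(\mu,\nu) \ \leq \ 2\sigma M_p(\Nc_1)+\Wc_p^{(\sigma)}(\mu,\nu),
\end{equation}
and it generates the same topology on $\Pc_p(\R^d)$ as $\Wc_p$, see \cite{GG20,NGK21} and \cite[Lemma 2.1]{CMP}. Cosso, Martini and Perelli \cite{CMP} recall both facts, and use \eqref{Additive} with $\sigma\to0$ to obtain logarithmic rates for empirical measures of laws having no moment beyond the $p$-th.

For fixed $\sigma$ the two facts leave a gap. The bound \eqref{Additive} is uniform but does not vanish with $\Wc_p^{(\sigma)}$. The equality of topologies gives uniformity only on compact sets, and even the sets $\{M_p\leq M\}$ are not compact. We therefore ask whether the two distances are \emph{uniformly} equivalent on all of $\Pc_p(\R^d)$, and with which modulus. By scaling it is enough to take $\sigma=1$, and to study
\[
\omega_{p,d}(\varepsilon) \ := \ \sup\big\{\Wc_p(\mu,\nu)\colon\ \mu,\nu\in\Pc_p(\R^d),\ \Wc_p^{(1)}(\mu,\nu)\leq\varepsilon\big\}.
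\]

\head{Existing literature on inverse inequalities.} For a fixed pair of measures, the behavior of $\Wc_p^{(\sigma)}$ for large and for small $\sigma$ is studied in \cite{CNW22} and \cite{DNW22}. The results closest to ours come from deconvolution. Nguyen \cite{Ng13} proved that $\Wc_2(\mu,\nu)\leq C/\sqrt{\log(1/v)}$ when the total variation distance $v$ between the smoothed measures is small and both measures are supported in a fixed bounded set, on which $C$ depends. Dedecker and Michel \cite{DM13}, following \cite{CCDM11}, showed that the minimax rate for $\Wc_p^p$ under Gaussian noise is $(\log N)^{-p/2}$, assuming bounded moments of order greater than $2p+1$. Rousseau and Scricciolo \cite{RS23} obtained inverse inequalities for $\Wc_1$ and ordinary smooth noise. These works do not identify sharp constants.

For $p=1$ the convergence $\omega_{1,d}(\varepsilon)\to0$ is easy, because $\Wc_1$ is a norm of $\mu-\nu$ on which signed deconvolution kernels act boundedly. For $p>1$ there is no such norm. The usual substitute is weighted total variation, and that is where higher moments are needed.

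\head{Main contribution and methodology.} Write $\hat\mu(\xi)=\int\e^{i\langle\xi,x\rangle}\mu(dx)$, let $B_r$ be the open centered ball of radius $r$, and set
\begin{equation}\label{kappa}
\kappa_{p,d} \ := \ \sup\big\{\Wc_p(\mu,\nu)\colon\ \mu,\nu\in\Pc_p(\R^d),\ \hat\mu=\hat\nu\text{ on }B_1\big\}.
\end{equation}
Theorem \ref{T:Inverse} shows that the additive term in \eqref{Additive} can be made arbitrarily small without changing $\sigma$. For all $\delta,\sigma,\tau>0$ and all $\mu,\nu\in\Pc_p(\R^d)$,
\[
\Wc_p(\mu,\nu) \ \leq \ \frac{\kappa_{p,d}+\delta}{\tau}+C_{p,d,\delta}\,\e^{\sigma^2\tau^2/2}\,\Wc_p^{(\sigma)}(\mu,\nu).
\]
We also give a version with explicit constants. The negative part of the deconvolution kernel is treated as an auxiliary mass, which is used many times and thus becomes negligible. To reach the constant $\kappa_{p,d}$, we split both measures into localized pieces by means of a band-limited window. The pieces have higher moments even when $\mu$ and $\nu$ do not.

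\head{Optimality.} In Theorem \ref{T:Modulus} we prove that
\[
\omega_{p,d}(\varepsilon) \ \asymp \ \frac{p+d}{\sqrt{p+d+\log(1/\varepsilon)}}\quad(0<\varepsilon\leq1),\qquad\quad
\omega_{p,d}(\varepsilon) \ \sim \ \frac{\kappa_{p,d}}{\sqrt{2\log(1/\varepsilon)}}\quad(\varepsilon\to0),
\]
where the constants implicit in the first relation are absolute. Thus \eqref{Additive} has the correct order until $\varepsilon$ is exponentially small in $p+d$.

\head{The sharp constant.} The equality $\kappa_{1,1}=\pi$ is a form of the Bohr--Favard inequality, see \cite[Chapter V]{Ak56}. Its proof relies on the linear structure of $\Wc_1$. Other Fourier bounds for Wasserstein distances, such as those of \cite{BL21,St21,BC25}, convolve with a kernel and use the triangle inequality. In Theorem \ref{T:Dirichlet} we instead construct a coupling from the square root of an operator, and obtain, for every open set $D\subset\R^d$,
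\[
\hat\mu=\hat\nu\ \text{ on }D-D\qquad\Longrightarrow\qquad\Wc_2^2(\mu,\nu) \ \leq \ \lambda_1(D).
\]
Here $\lambda_1(D)$ is the first Dirichlet eigenvalue. This is sharp for cubes in every dimension. For $1\leq p\leq2$ it leads to $\kappa_{p,1}=\pi$ and $d/\e\leq\kappa_{p,d}\leq d+O(d^{1/3})$. We do not know a closed form for $\kappa_{p,d}$ when $d\geq2$ or $p>2$.

\head{Application to Zygmund classes.} By \cite[Corollary 3.5]{CMP}, the empirical measure $\mu_N$ of a law $\mu$ in $L^p(\log L)^\alpha$ satisfies $\E[\Wc_p^p(\mu_N,\mu)]=O((\log N)^{-\alpha})$. Since our modulus is logarithmic too, the cost of the tails and the cost of Gaussian noise compete in this regime. Theorem \ref{T:Zygmund} shows that the minimax rate from a sample of $\mu*\Nc_\sigma$ is $(\log N)^{-\min\{\alpha,p/2\}}$. For $\alpha<p/2$ we find the leading constant, which is the same as without noise. For $\alpha\geq p/2$ we obtain, for isotropic noise, the rate of \cite{DM13} with no moment beyond the $p$-th.

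\head{Organization.} The inverse inequalities and their optimality are proved in Section 2. Section 3 contains the eigenvalue bound and the application to Zygmund classes.

\section{Gaussian-smoothed Wasserstein distance}

We identify a density with the measure it defines, and write $\|\cdot\|$ for the total variation norm, which for functions is the $L^1$ norm. The definition of $\Wc_p$ and the triangle inequality extend to non-negative measures $\rho,\rho'$ of equal finite mass. The cost $\Wc_p^p$ is positively homogeneous and jointly convex, also under continuous mixtures \cite[Theorem 4.8]{Vi09}. Hence, for every finite measure $\eta\geq0$,
\begin{equation}\label{Convex}
\Wc_p(\rho+\eta,\rho'+\eta) \ \leq \ \Wc_p(\rho,\rho'),\qquad\Wc_p(\rho*\eta,\rho'*\eta) \ \leq \ \|\eta\|^{1/p}\,\Wc_p(\rho,\rho').
\end{equation}
We also use the bound $\Wc_p(\mu,\mu*K)\leq M_p(K)$ for $\mu,K\in\Pc_p(\R^d)$, and the inequality \cite[Theorem 6.15]{Vi09}
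\begin{equation}\label{WeightedTV}
\Wc_p^p(\rho,\rho') \ \leq \ 2^{p-1}\int_{\R^d}|x-x_0|^p\,|\rho-\rho'|(dx),\qquad x_0\in\R^d.
\end{equation}
Finally, $M_q(\Nc_1)\leq\sqrt{q+d}$ for $q\geq1$, as follows from $\E[|Z|^{2l}]=d(d+2)\cdots(d+2l-2)$ with $l=\lceil q/2\rceil$.

Our first lemma allows a signed kernel to act on $\Wc_p$. The telescoping in its proof is modeled on R{\aa}dstr\"om's cancellation law for convex sets \cite{Ra52}.

\begin{Lemma}[Signed kernels]\label{L:Signed}
Let $K=G*\varphi^\sigma$ be a probability density, where $G$ is real-valued and $\int(1+|x|^p)|G(x)|\,dx<\infty$. Let $G^\pm$ be the positive and negative parts of $G$. For an integer $n\geq1$, set
\[
H \ := \ G^-*\varphi^\sigma,\qquad K_n \ := \ \frac{nK+H}{n+\|H\|}.
\]
Then, for all $\mu,\nu\in\Pc_p(\R^d)$,
\[
\Wc_p(\mu*K_n,\nu*K_n) \ \leq \ 2n^{1-1/p}\,\|G\|^{1/p}\,\Wc_p^{(\sigma)}(\mu,\nu).
\]
\end{Lemma}
\begin{proof}
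Put $a:=\|G\|^{1/p}\Wc_p^{(\sigma)}(\mu,\nu)$. Since $K+H=G^+*\varphi^\sigma$, the second inequality in \eqref{Convex} gives
\[
\Wc_p(\mu*K+\mu*H,\ \nu*K+\nu*H) \ \leq \ a,\qquad\Wc_p(\nu*H,\mu*H) \ \leq \ a.
\]
Consider the measures
\[
\rho_k:=(n-k)\,\mu*K+k\,\nu*K+\mu*H,\qquad\rho_k':=(n-k)\,\mu*K+k\,\nu*K+\nu*H.
\]
The first inequality in \eqref{Convex} yields $\Wc_p(\rho_{k-1},\rho_k')\leq a$ and $\Wc_p(\rho_k',\rho_k)\leq a$ for $1\leq k\leq n$. Therefore $\Wc_p(\rho_0,\rho_n')\leq2na$. It remains to divide $\rho_0$ and $\rho_n'$ by their mass $n+\|H\|\geq n$.
\end{proof}

\noindent Next we construct the kernel, using the classical inversion of the heat semigroup by imaginary Gaussian shifts.

\begin{Lemma}[A band-limited kernel]\label{L:Kernel}
Let $q\geq1$, $\tau>0$ and $m:=3(q+d)/\tau$. There is a probability density $K$, with $\hat K=0$ outside $B_\tau$ and $M_q(K)\leq m$, such that for every $\sigma>0$ we have $K=G*\varphi^\sigma$, where $G$ is real-valued and
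\begin{equation}\label{BoundsG}
\|G\| \ \leq \ \e^{\sigma^2\tau^2/2},\qquad\int_{\R^d}|x|^q\,(|G|*\varphi^\sigma)(x)\,dx \ \leq \ \e^{\sigma^2\tau^2/2}\big(m+\sigma\sqrt{q+d}\big)^q.
\end{equation}
\end{Lemma}
\begin{proof}
Let $l:=\lceil q/2\rceil$ and $\chi(\xi):=c\,(1-4|\xi|^2/\tau^2)_+^l$. The function $k:=\hat\chi$ is entire, and real on $\R^d$. Choose $c$ so that $K:=k^2$ is a probability density. Then $\hat K$ is a multiple of $\chi*\chi$, so it vanishes outside $B_\tau$.

When $\tau=2$, $k(x)$ is a multiple of $|x|^{-a}J_a(|x|)$, where $a:=d/2+l$ and $J_a$ is the Bessel function. By \cite[formula 6.574.2]{GR}, for integers $0\leq u<a$,
\[
\int_0^\infty J_a(r)^2\,r^{-2u-1}\,dr \ = \ \binom{2u}{u}\frac{\Gamma(a-u)}{2^{2u+1}\,\Gamma(a+u+1)}.
\]
The ratio of the values at $u=0$ and $u=l$ is
\[
M_{2l}^{2l}(K) \ = \ 4^l\binom{2l}{l}^{-1}\prod_{u=1}^l(a^2-u^2) \ \leq \ 2^la^{2l}.
\]
By scaling, for general $\tau$ we have $M_q(K)\leq M_{2l}(K)\leq\sqrt2\,(d+2l)/\tau\leq m$.

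Now define
\[
G(x) \ := \ \E\big[k(x+i\sigma Z)^2\big] \ = \ \int_{\R^d}(\chi*\chi)(\xi)\,\e^{\sigma^2|\xi|^2/2}\,\e^{i\langle\xi,x\rangle}\,d\xi.
\]
The second expression shows that $G$ is real and that $G*\varphi^\sigma=K$. Let $\beta$ be a multi-index with $|\beta|\leq l$. The weak derivative $\partial^\beta\chi$ is bounded, and $|x^\beta|\leq|(x+iy)^\beta|$ for $x,y\in\R^d$. Hence, by Plancherel's identity,
\begin{align*}
\int_{\R^d}x^{2\beta}|G(x)|\,dx \ &\leq \ \E\int_{\R^d}\big|(x+i\sigma Z)^\beta\,k(x+i\sigma Z)\big|^2dx\\
&= \ (2\pi)^d\int_{B_{\tau/2}}|\partial^\beta\chi(\xi)|^2\,\e^{2\sigma^2|\xi|^2}d\xi \ \leq \ \e^{\sigma^2\tau^2/2}\int_{\R^d}x^{2\beta}K(x)\,dx.
\end{align*}
Taking $\beta=0$ gives the bound on $\|G\|$. The multinomial formula gives $\int|x|^{2l}|G|\leq\e^{\sigma^2\tau^2/2}m^{2l}$, and H\"older's inequality then gives $\int|x|^q|G|\leq\e^{\sigma^2\tau^2/2}m^q$. The second bound in \eqref{BoundsG} follows from Minkowski's inequality for the measure $|G|\otimes\Nc_\sigma$.
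\end{proof}

\noindent Take $q=p$ and $\tau=1$. If $\hat\mu=\hat\nu$ on $B_1$, then $\mu*K=\nu*K$. Thus the constant \eqref{kappa} is finite, with $\kappa_{p,d}\leq6(p+d)$.

\begin{Theorem}\label{T:Inverse}
Let $p\geq1$, $\sigma,\tau>0$ and $\mu,\nu\in\Pc_p(\R^d)$. Then
\begin{equation}\label{Explicit}
\Wc_p(\mu,\nu) \ \leq \ \frac{12(p+d)}{\tau}+4\bigg(1+\frac{\sigma\tau}{3\sqrt{p+d}}\bigg)^{p-1}\e^{\sigma^2\tau^2/2}\,\Wc_p^{(\sigma)}(\mu,\nu).
\end{equation}
Moreover, for every $\delta>0$ there is a constant $C_{p,d,\delta}$, depending only on $p,d,\delta$, such that
\begin{equation}\label{Sharp}
\Wc_p(\mu,\nu) \ \leq \ \frac{\kappa_{p,d}+\delta}{\tau}+C_{p,d,\delta}\,\e^{\sigma^2\tau^2/2}\,\Wc_p^{(\sigma)}(\mu,\nu).
\end{equation}
\end{Theorem}

\begin{Remark}[On the constants]
Neither inequality involves the moments of $\mu$ and $\nu$, not even those of order $p$. Theorem \ref{T:Modulus} below implies that \eqref{Sharp} fails if $\kappa_{p,d}+\delta$ is replaced by any number smaller than $\kappa_{p,d}$.
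\end{Remark}

\begin{proof}[Proof (Theorem \ref{T:Inverse})]
\emph{1) Proof of \eqref{Explicit}.} Take $K,G,m$ from Lemma \ref{L:Kernel} with $q=p$, and set
\[
A:=\e^{\sigma^2\tau^2/2},\qquad b:=1+\frac{\sigma\tau}{3\sqrt{p+d}},\qquad n:=\lceil Ab^p\rceil\leq2Ab^p.
\]
By \eqref{BoundsG}, $M_p^p(K_n)\leq m^p+Ab^pm^p/n\leq2m^p$. Lemma \ref{L:Signed} then gives
\[
\Wc_p(\mu,\nu) \ \leq \ 2M_p(K_n)+\Wc_p(\mu*K_n,\nu*K_n) \ \leq \ 4m+4Ab^{p-1}\,\Wc_p^{(\sigma)}(\mu,\nu).
\]

\head{2) Proof of \eqref{Sharp}.} Fix $\delta\in(0,1)$. The letter $C$ denotes constants depending only on $p,d,\delta$. We will show that, for every $\sigma>0$,
\begin{equation}\label{Reduced}
\Wc_p(\mu,\nu) \ \leq \ \kappa_{p,d}+\delta+C\zeta,\qquad\text{where }\ \zeta:=\e^{(1+4\delta)^2\sigma^2/2}\,\Wc_p^{(\sigma)}(\mu,\nu).
\end{equation}
Dilating $\mu$, $\nu$ and $\sigma$ by the factor $\tau/(1+4\delta)$ turns \eqref{Reduced} into \eqref{Sharp} with $(1+4\delta)(\kappa_{p,d}+\delta)$ in the numerator. This suffices, since $\delta$ is arbitrary.

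Fix real Schwartz functions $V$ and $V_1$ such that $\hat V=1$ on $B_1$, $\hat V=0$ outside $B_{1+\delta}$, $\hat V_1=1$ on $B_{1+2\delta}$, and $\hat V_1=0$ outside $B_{1+3\delta}$.

\step{I}{Localized measures.} Let $\rho,\rho'\in\Pc_{2p}(\R^d)$ and $x_0\in\R^d$. Set
\[
h:=V*(\rho-\rho'),\qquad Q:=\int_{\R^d}(1+|x-x_0|)^{2p}\,(\rho+\rho')(dx).
\]
We claim that
\begin{equation}\label{Local}
\Wc_p(\rho,\rho') \ \leq \ \kappa_{p,d}+C\,\big(Q\,\|h\|\big)^{1/(2p)}.
\end{equation}
Since $\int h=0$, both $h^+$ and $h^-$ have mass $t:=\|h\|/2\leq\|V\|$. The probability measures $\rho_*:=(\rho+h^-)/(1+t)$ and $\rho_*':=(\rho'+h^+)/(1+t)$ have the same Fourier transform on $B_1$, so $\Wc_p(\rho_*,\rho_*')\leq\kappa_{p,d}$. Moreover, $|\rho-\rho_*|\leq t\rho+|h|$ and $\int|x-x_0|^{2p}|h|\leq CQ$. By \eqref{WeightedTV} and the Cauchy--Schwarz inequality, $\Wc_p^p(\rho,\rho_*)\leq C(Q\|h\|)^{1/2}$. The same bound holds for $\Wc_p^p(\rho',\rho_*')$, and \eqref{Local} follows.

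\step{II}{The window.} Take $K,G$ from Lemma \ref{L:Kernel} with $q=2p$ and $\tau=\delta$, and let $n:=\lceil\e^{\sigma^2/2}\rceil$. Since $\delta<1$, the bounds \eqref{BoundsG} give $\|G\|\leq n$ and $M_{2p}(K_n)\leq C$. Let $\ell$ be the probability density proportional to $\e^{-|x|}$, and put $\theta:=K_n*K*\ell$. Then $\theta$ is a positive probability density with
\begin{equation}\label{Window}
\hat\theta=0\ \text{ outside }B_\delta,\qquad M_{2p}(\theta)\leq C,\qquad\theta(x)\leq\e^{|x-y|}\,\theta(y)\quad\text{for all }x,y.
\end{equation}
Set $f:=\mu*\theta$ and $g:=\nu*\theta$. By Lemma \ref{L:Signed} and \eqref{Convex},
\begin{equation}\label{Centers}
\Wc_p(f,g) \ \leq \ 2n\,\Wc_p^{(\sigma)}(\mu,\nu) \ \leq \ 4\zeta.
\end{equation}
For $w\in\R^d$, define the probability measures
\[
\mu_w(dx):=\frac{\theta(w-x)}{f(w)}\,\mu(dx),\qquad\nu_w(dx):=\frac{\theta(w-x)}{g(w)}\,\nu(dx).
\]

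\step{III}{Low frequencies of $\mu_w-\nu_w$.} Let $u:=V_1*(\mu-\nu)$. We have $u=R*(\mu*\Nc_\sigma-\nu*\Nc_\sigma)$, where $\hat R(\xi)=\hat V_1(\xi)\,\e^{\sigma^2|\xi|^2/2}$. Bounding $(1+|x|)^{d+1}|\nabla R(x)|$ by the $L^1$ norms of the derivatives of $\xi\hat R(\xi)$ up to order $d+1$, we find
\[
\|\nabla R\| \ \leq \ C(1+\sigma)^{2d+2}\,\e^{(1+3\delta)^2\sigma^2/2} \ \leq \ C\,\e^{(1+4\delta)^2\sigma^2/2}.
\]
Since $\|R(\cdot-x)-R(\cdot-y)\|\leq\|\nabla R\|\,|x-y|$, it follows that $\|u\|\leq\|\nabla R\|\,\Wc_1^{(\sigma)}(\mu,\nu)\leq C\zeta$.

The Fourier transform of $\mu-\nu-u$ vanishes on $B_{1+2\delta}$. Those of $x\mapsto\theta(w-x)$ and $x\mapsto V(y-x)\theta(w-x)$ vanish outside this ball. So these two functions have the same integral against $\mu-\nu$ as against $u$. This gives $f-g=\theta*u$ and
\[
f(w)\,V*(\mu_w-\nu_w) \ = \ V*\big(\theta(w-\cdot)\,u\big)+\big(g(w)-f(w)\big)\,V*\nu_w.
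\]
Taking norms and integrating in $w$, we obtain
\begin{equation}\label{LowFreq}
\int_{\R^d}\|V*(\mu_w-\nu_w)\|\,f(w)\,dw \ \leq \ 2\,\|V\|\,\|u\| \ \leq \ C\zeta.
\end{equation}

\step{IV}{Gluing.} Let $(Y,Y')$ be an optimal coupling of $f$ and $g$, and let $\Delta:=Y-Y'$. Then $\mu=\E[\mu_Y]$ and $\nu=\E[\nu_{Y'}]$, while $\|\Delta\|_{L^p}\leq4\zeta$ by \eqref{Centers}. Let $\tilde\nu$ be the translate of $\nu_{Y'}$ by $\Delta$. We apply \textsc{Step} I with $\rho=\mu_Y$, $\rho'=\tilde\nu$ and $x_0=Y$, so that $Q$ and $h$ are now random. By \eqref{Window},
\[
\E[Q] \ = \ 2\int_{\R^d}(1+|z|)^{2p}\,\theta(z)\,dz \ \leq \ C.
\]
Next, write
\[
h \ = \ V*(\mu_Y-\nu_Y)+V*(\nu_Y-\nu_{Y'})+V*(\nu_{Y'}-\tilde\nu).
\]
The expected norm of the first term is bounded by \eqref{LowFreq}. The last property in \eqref{Window} gives $\nu_Y\geq\e^{-2|\Delta|}\nu_{Y'}$, so the second term has norm at most $4\|V\|\,|\Delta|$. The third has norm at most $\|\nabla V\|\,|\Delta|$. Hence $\E\|h\|\leq C\zeta$. By the convexity of $\Wc_p^p$, \eqref{Local} and the Cauchy--Schwarz inequality,
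\begin{align*}
\Wc_p(\mu,\nu) \ &\leq \ \big\|\Wc_p(\mu_Y,\nu_{Y'})\big\|_{L^p} \ \leq \ \|\Delta\|_{L^p}+\kappa_{p,d}+C\big(\E[Q]\,\E\|h\|\big)^{1/(2p)}\\
&\leq \ \kappa_{p,d}+4\zeta+C\zeta^{1/(2p)}.
\end{align*}
Young's inequality now gives \eqref{Reduced}.
\end{proof}

\noindent Once $\tau$ is optimized, each inequality in Theorem \ref{T:Inverse} is matched by a lower bound. The first gives the correct dependence on $p$ and $d$, and the second gives the correct leading constant.

\begin{Theorem}\label{T:Modulus}
There are absolute constants $c,C>0$ such that, for all $p\geq1$, $d\geq1$ and $0<\varepsilon\leq1$,
\begin{equation}\label{TwoSided}
\frac{c\,(p+d)}{\sqrt{p+d+\log(1/\varepsilon)}} \ \leq \ \omega_{p,d}(\varepsilon) \ \leq \ \frac{C\,(p+d)}{\sqrt{p+d+\log(1/\varepsilon)}}.
\end{equation}
Moreover,
\begin{equation}\label{Limit}
\lim_{\varepsilon\to0}\sqrt{2\log(1/\varepsilon)}\;\omega_{p,d}(\varepsilon) \ = \ \kappa_{p,d}.
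\end{equation}
\end{Theorem}

\noindent The lower bounds rest on three lemmas about measures whose Fourier transforms agree on $B_1$.

\begin{Lemma}[Decay in total variation]\label{L:Decay}
Let $\mu,\nu\in\Pc(\R^d)$ satisfy $\hat\mu=\hat\nu$ on $B_1$. For all $r>0$ and $0<s\leq1/2$,
\[
\|(\mu-\nu)*\varphi^r\| \ \leq \ 4s^{-d}\,\e^{-(1-s)^3r^2/2}.
\]
\end{Lemma}
\begin{proof}
Let $(a_1,b_1):=(1-s^2,1-s)$, $(a_2,b_2):=(s^2,s)$ and $k_j:=(\varphi^r)^{a_j}$. Then $\varphi^r=k_1k_2$ and $\|k_1\|_{L^2}\|k_2\|_{L^2}=(4a_1a_2)^{-d/4}\leq s^{-d/2}$. Let $\tilde k_j$ have Fourier transform $\hat k_j\mathbf 1_{B_{b_j}}$. The function $|\hat k_j|^2$ is a multiple of the normal density with covariance $a_jI_d/(2r^2)$. Since $\E[\e^{(1-s)|Z|^2/2}]=s^{-d/2}$ and $b_j^2/a_j\geq(1-s)^2$, we get
\[
\frac{\|k_j-\tilde k_j\|_{L^2}^2}{\|k_j\|_{L^2}^2} \ = \ \mathbb P\big(|Z|^2\geq2r^2b_j^2/a_j\big) \ \leq \ s^{-d/2}\,\e^{-(1-s)^3r^2}.
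\]
By the Cauchy--Schwarz inequality, $\|\varphi^r-\tilde k_1\tilde k_2\|\leq2s^{-d}\e^{-(1-s)^3r^2/2}$. The Fourier transform of $\tilde k_1\tilde k_2$ vanishes outside $B_{b_1+b_2}=B_1$. Hence $(\mu-\nu)*(\tilde k_1\tilde k_2)=0$, and we conclude using $\|\mu-\nu\|\leq2$.
\end{proof}

\noindent Passing from total variation to $\Wc_p$ through \eqref{WeightedTV} would divide the exponent by at least $p$. We avoid this loss by adding a common component to both measures and using Moser's flow \cite{Mo65}.

\begin{Lemma}[A common background]\label{L:Background}
Let $\mu\neq\nu$ in $\Pc_p(\R^d)$ satisfy $\hat\mu=\hat\nu$ on $B_1$, and let $\sigma>0$, $0<s\leq1/2$. There is $\eta\in\Pc_p(\R^d)$ such that, for every $t\in(0,1)$, the measures $\mu^t:=(1-t)\mu+t\eta$ and $\nu^t:=(1-t)\nu+t\eta$ satisfy
\[
\Wc_p^{(\sigma)}(\mu^t,\nu^t) \ \leq \ \frac{100}{t\,\sigma s^{2d}}\,\e^{-(1-s)^5\sigma^2/2}.
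\]
\end{Lemma}
\begin{proof}
Define the vector field
\[
F \ := \ \frac12\int_{(1-s)\sigma^2}^\infty\nabla\varphi^{\sqrt a}*(\mu-\nu)\,da.
\]
We have $\nabla\varphi^{\sqrt a}=\nabla\varphi^{\sqrt{sa}}*\varphi^{\sqrt{(1-s)a}}$ and $\|\nabla\varphi^r\|\leq\sqrt d/r$. Using Lemma \ref{L:Decay} and $d/s\leq s^{-d}$, we find
\[
\|F\| \ \leq \ 2s^{-d}\int_{(1-s)\sigma^2}^\infty\sqrt{\frac{d}{sa}}\;\e^{-(1-s)^4a/2}\,da \ \leq \ \frac{100}{\sigma s^{3d/2}}\,\e^{-(1-s)^5\sigma^2/2}.
\]
Moreover, $\hat F(\xi)=-i\xi|\xi|^{-2}\e^{-(1-s)\sigma^2|\xi|^2/2}(\hat\mu-\hat\nu)(\xi)$. The multiplier can be changed inside $B_1$ into a Schwartz function, so $\int|x|^p|F|<\infty$. Set $\eta:=|F|/\|F\|$ and $F_1:=F*\varphi^{\sigma\sqrt s}$. From the formula for $\hat F$ and the bound $\varphi^{\sigma\sqrt s}\leq s^{-d/2}\varphi^\sigma$,
\[
\operatorname{div}F_1 \ = \ (\nu-\mu)*\varphi^\sigma,\qquad|F_1| \ \leq \ s^{-d/2}\,\|F\|\;\eta*\varphi^\sigma.
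\]
For $r\in[0,1]$ let $\rho_r:=((1-r)\mu^t+r\nu^t)*\varphi^\sigma$ and $v_r:=-(1-t)F_1/\rho_r$. Then $\partial_r\rho_r+\operatorname{div}(\rho_rv_r)=0$. The field $v_r$ is smooth, and $|v_r|\leq s^{-d/2}\|F\|/t$ because $\rho_r\geq t\,\eta*\varphi^\sigma$. Its flow is therefore globally defined, carries $\rho_0$ to $\rho_1$, and moves each point by at most $s^{-d/2}\|F\|/t$.
\end{proof}

\begin{Lemma}[Two examples]\label{L:Examples}
In each of the following cases there exist $\mu,\nu\in\Pc_p(\R^d)$, with $\hat\mu=\hat\nu$ on $B_1$, having the stated properties.
\begin{enumerate}[\upshape 1)]
\item Given $\delta>0$: all moments of $\mu,\nu$ are finite and $(1+\delta)\Wc_1(\mu,\nu)\geq d/\e$. If $d=1$, then $(1+\delta)\Wc_1(\mu,\nu)\geq\pi$.
\item $\mu(\{x_1\leq0\})-\nu(\{x_1\leq p\})\geq\e^{-C_0p}$, where $C_0>0$ is an absolute constant.
\end{enumerate}
\end{Lemma}
\begin{proof}
1) Let $\Lambda$ be a lattice whose dual $\Lambda^*:=\{\xi\colon\langle\xi,x\rangle\in2\pi\Z\text{ for all }x\in\Lambda\}$ meets $B_{1+\delta}$ only at the origin. Let $w$ be a Schwartz probability density with $\hat w=0$ outside $B_\delta$. For $h\in\R^d$, Poisson's summation formula shows that the measure
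\[
\det\Lambda\sum_{x\in\Lambda+h}w(x)\,\delta_x
\]
has Fourier transform $\hat w$ on $B_1$. In particular, it has mass one. Let $\mu$ correspond to $h=0$, and $\nu$ to a point $h$ at maximal distance $\varrho$ from $\Lambda$. Then $\Wc_1(\mu,\nu)\geq\varrho$.

If $d=1$, take $\Lambda^*=(1+\delta)\Z$, so that $\varrho=\pi/(1+\delta)$. If $d\geq2$, let $v_d\leq(2\pi\e/d)^{d/2}$ be the volume of $B_1$. By the Minkowski--Hlawka theorem \cite[Chapter VI]{Ca59}, a lattice $\Lambda^*$ as above exists with $\det\Lambda^*\leq v_d(1+\delta)^d$. The closed balls of radius $\varrho$ centered on $\Lambda$ cover $\R^d$, so $v_d\varrho^d\geq\det\Lambda=(2\pi)^d/\det\Lambda^*$. Thus $(1+\delta)\varrho\geq2\pi v_d^{-2/d}\geq d/\e$.

2) We may assume $d=1$, by placing the measures on the first axis. Let $k:=\lceil p\rceil$ and
\[
\psi(x) \ := \ \bigg(\frac{\sin(x/(5k))}{x/(5k)}\bigg)^{5k}.
\]
Then $\psi\geq2^{-k}$ on $[0,k]$, and $|\psi(x)|\leq6^{5k}(1+|x|/k)^{-5k}$ on $\R$. Let $P$ be the polynomial of degree at most $k$ with $P(j)\psi(j)=(-1)^j$ for $j=0,\ldots,k$. Lagrange's formula gives
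\[
|P(x)| \ \leq \ 2^k\sum_{j=0}^k\frac{(|x|+k)^k}{j!\,(k-j)!} \ \leq \ (4\e)^k(1+|x|/k)^k.
\]
So the sequence $F_j:=(-1)^jP(j)\psi(j)$, $j\in\Z$, satisfies $|F_j|\leq C^k(1+|j|/k)^{-4k}$ with $C$ absolute, and $F_0=\cdots=F_k=1$. The Fourier transform of $P\psi$ is supported in $[-1,1]$. As $\pi-1>1$, Poisson's formula gives $\sum_jF_j\e^{ij\xi}=0$ for $|\xi|\leq1$.

Consider the signed measure $\rho:=\sum_j(F_j-F_{j-1})\delta_j$. It satisfies $\hat\rho=0$ on $B_1$, $\int|x|^p\,d|\rho|<\infty$ and $\|\rho\|\leq\e^{C_0p}$. It vanishes on $(0,k]$, and $\rho((-\infty,0])=F_0=1$. We take for $\mu$ and $\nu$ its normalized positive and negative parts.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{T:Modulus})]
Put $L:=\log(1/\varepsilon)$. The argument has three steps.

\step{I}{Upper bounds.} If $L\leq4(p+d)$, the upper bound in \eqref{TwoSided} follows from \eqref{Additive}, which gives $\omega_{p,d}(\varepsilon)\leq2\sqrt{p+d}+1$. Otherwise, apply \eqref{Explicit} with $\sigma=1$ and $\tau^2=L/2$. Since $(1+\tau/(3\sqrt{p+d}))^{p-1}\leq\e^{\tau\sqrt p}\leq\e^{(p+\tau^2)/2}$, we obtain
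\[
\omega_{p,d}(\varepsilon) \ \leq \ \frac{12\sqrt2\,(p+d)}{\sqrt L}+4\e^{-3L/8},
\]
which is of the required order. Next, use \eqref{Sharp} with $\sigma=1$ and $\tau=(1-\delta)\sqrt{2L}$. Letting $\varepsilon\to0$ and then $\delta\to0$, we see that the upper limit in \eqref{Limit} is at most $\kappa_{p,d}$.

\step{II}{Lower bound in \eqref{Limit}.} Dilating the measures of Lemma \ref{L:Background} by $1/\sigma$ gives
\begin{equation}\label{LowerScheme}
\omega_{p,d}(\varepsilon) \ \geq \ \frac{\Wc_p(\mu^t,\nu^t)}{\sigma}\qquad\text{whenever}\qquad\frac{100}{t\,\sigma^2s^{2d}}\,\e^{-(1-s)^5\sigma^2/2} \ \leq \ \varepsilon.
\end{equation}
Fix $\mu,\nu,s$ as in that lemma, and take $\sigma^2=2L/(1-s)^5$ and $t=1/\sigma$. The condition in \eqref{LowerScheme} holds for all small $\varepsilon$. As $\varepsilon\to0$, we have $\mu^t\to\mu$ and $\nu^t\to\nu$ in total variation, even though $\eta$ depends on $\sigma$. Since $\Wc_p$ is lower semicontinuous under weak convergence,
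\[
\liminf_{\varepsilon\to0}\sqrt{2L}\;\omega_{p,d}(\varepsilon) \ \geq \ (1-s)^{5/2}\,\Wc_p(\mu,\nu).
\]
Letting $s\to0$ and taking the supremum over $\mu,\nu$ proves \eqref{Limit}.

\step{III}{Lower bound in \eqref{TwoSided}.} Take $s=1/2$, $t=\e^{-C_0p}/4$ and $\sigma^2=C_1(p+d+L)$. If the absolute constant $C_1$ is large enough, the condition in \eqref{LowerScheme} holds. For the first pair in Lemma \ref{L:Examples}, with $\delta=1$, the Kantorovich--Rubinstein formula gives
\[
\Wc_p(\mu^t,\nu^t) \ \geq \ \Wc_1(\mu^t,\nu^t) \ = \ (1-t)\,\Wc_1(\mu,\nu) \ \geq \ \frac{d}{4\e}.
\]
For the second pair, every coupling of $\mu^t$ and $\nu^t$ moves a mass of at least $(1-t)\e^{-C_0p}-t\geq\e^{-C_0p}/2$ from $\{x_1\leq0\}$ to $\{x_1>p\}$, as in \cite[Lemma 2.11]{CMP}. Hence $\Wc_p(\mu^t,\nu^t)\geq p\,\e^{-C_0}/2$. We conclude by using the larger of the two bounds in \eqref{LowerScheme}.
\end{proof}

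\section{Wasserstein distance}

We now turn to the extremal problem \eqref{kappa}, which involves only the classical distance, and then to estimation over Zygmund classes. For a non-empty open set $D\subset\R^d$, let $D-D:=\{\xi-\xi'\colon\xi,\xi'\in D\}$ and
\[
\lambda_1(D) \ := \ \inf\bigg\{\int_D|\nabla\chi|^2\colon\ \chi\in C_c^\infty(D;\R),\ \int_D\chi^2=1\bigg\}.
\]
We need two known facts about operators, in which $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. The first follows, by homogeneity, from Lieb's theorem \cite{Li73} that $(A,B)\mapsto\operatorname{Tr}(A^{1/2}B^{1/2})$ is jointly concave. The second is the Powers--St{\o}rmer inequality \cite{PS70}.

\begin{Lemma}\label{L:Lieb}
If $A_1,\ldots,A_n,B_1,\ldots,B_n$ are positive semidefinite operators of finite rank on a Hilbert space, then
\[
\operatorname{Tr}\Big[\Big(\sum_jA_j\Big)^{1/2}\Big(\sum_jB_j\Big)^{1/2}\Big] \ \geq \ \sum_j\operatorname{Tr}\big[A_j^{1/2}B_j^{1/2}\big].
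\]
If $A,B$ are positive semidefinite and of trace class, then $\|A^{1/2}-B^{1/2}\|_{\rm HS}^2\leq\operatorname{Tr}|A-B|$.
\end{Lemma}

\begin{Theorem}\label{T:Dirichlet}
Let $D\subset\R^d$ be non-empty and open, and let $\mu,\nu\in\Pc(\R^d)$ satisfy $\hat\mu=\hat\nu$ on $D-D$. Then
\[
\Wc_2^2(\mu,\nu) \ \leq \ \lambda_1(D).
\]
For $D=(-\frac12,\frac12)^d$, the bound $\lambda_1(D)=\pi^2d$ cannot be improved.
\end{Theorem}

\begin{Remark}[On the method]
The Dirichlet eigenvalue appears in Yudin's work on Jackson's theorem and on extremal problems for trigonometric polynomials \cite{Yu76,Yu96}. His kernel $K=(2\pi)^{-d}|\hat\chi|^2$ satisfies $\mu*K=\nu*K$ and $M_2^2(K)=\int|\nabla\chi|^2$, so the triangle inequality gives $\Wc_2\leq2\sqrt{\lambda_1(D)}$. Theorem \ref{T:Dirichlet} removes the factor $2$. Forming a coupling from the squared entries of an operator is the idea behind the Hoffman--Wielandt inequality \cite{HW53}. Our choice of operator is suggested by the square-root measurement of quantum information theory \cite{HaW94}.
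\end{Remark}

\begin{proof}[Proof (Theorem \ref{T:Dirichlet})]
Fix $\chi\in C_c^\infty(D;\R)$ with $\int\chi^2=1$. Throughout, $z\in\R^d$ is so small that $z+\operatorname{supp}\chi\subset D$.

\step{I}{The coupling.} The functions $e_\xi(x):=\e^{i\langle\xi,x\rangle}$ are unit vectors in the complex spaces $L^2(\mu)$ and $L^2(\nu)$. Let $P_\xi^\mu$ and $P_\xi^\nu$ be the corresponding rank-one orthogonal projections. They depend continuously on $\xi$ in trace norm. By assumption, the family $(e_\xi)_{\xi\in D}$ has the same inner products in both spaces. Hence there is a partial isometry $U\colon L^2(\mu)\to L^2(\nu)$ such that $Ue_\xi=e_\xi$ for $\xi\in D$, and $U^*U$ is the projection onto the closed span of this family. Define
\[
A_z \ := \ \int_D\chi(\xi-z)^2\,P_\xi^\mu\,d\xi,\qquad S_z \ := \ UA_z^{1/2}.
\]
The operator $A_z$ is positive semidefinite with trace one. The range of $A_0^{1/2}$ lies in the closed span $E$ of $(e_\xi)_{\xi\in\operatorname{supp}\chi}$. Therefore
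\begin{equation}\label{Marginals}
S_0^*S_0 \ = \ A_0 \ = \ \int_D\chi(\xi)^2P_\xi^\mu\,d\xi,\qquad S_0S_0^* \ = \ UA_0U^* \ = \ \int_D\chi(\xi)^2P_\xi^\nu\,d\xi.
\end{equation}
Since $S_0$ is Hilbert--Schmidt, it has a kernel $s\in L^2(\mu\otimes\nu)$, that is, $(S_0f)(y)=\int s(x,y)f(x)\,\mu(dx)$. Set
\[
\gamma(dx,dy) \ := \ |s(x,y)|^2\,\mu(dx)\,\nu(dy).
\]
Let $B$ be a Borel set, and regard $\mathbf 1_B$ as a multiplication operator. By \eqref{Marginals} and $|e_\xi|\equiv1$,
\[
\gamma(B\times\R^d) \ = \ \|S_0\mathbf 1_B\|_{\rm HS}^2 \ = \ \int_D\chi(\xi)^2\,\|\mathbf 1_Be_\xi\|_{L^2(\mu)}^2\,d\xi \ = \ \mu(B).
\]
In the same way, $\gamma(\R^d\times B)=\|\mathbf 1_BS_0\|_{\rm HS}^2=\nu(B)$. Thus $\gamma$ is a coupling of $\mu$ and $\nu$.

\step{II}{The displacement.} Let $T_z$ denote multiplication by $e_z$, a unitary operator on either space. Since $T_zP_\xi^\mu T_z^*=P_{\xi+z}^\mu$, we have $A_z^{1/2}=T_zA_0^{1/2}T_z^*$. For $\xi\in\operatorname{supp}\chi$, both $UT_z$ and $T_zU$ map $e_\xi$ to $e_{\xi+z}$, so they agree on $E$. It follows that $S_z=T_zS_0T_z^*$, whose kernel is $\e^{i\langle z,y-x\rangle}s(x,y)$. Consequently,
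\begin{equation}\label{Displacement}
\int\big|\e^{i\langle z,y-x\rangle}-1\big|^2d\gamma \ = \ \|S_z-S_0\|_{\rm HS}^2 \ \leq \ \|A_z^{1/2}-A_0^{1/2}\|_{\rm HS}^2 \ = \ 2-2\operatorname{Tr}\big[A_z^{1/2}A_0^{1/2}\big].
\end{equation}

\step{III}{The cost.} Approximate $A_z$ and $A_0$ in trace norm by Riemann sums over a common grid. Apply the first part of Lemma \ref{L:Lieb} to these sums, and pass to the limit by its second part. Since $P_\xi^\mu$ is a rank-one projection, this gives
\[
\operatorname{Tr}\big[A_z^{1/2}A_0^{1/2}\big] \ \geq \ \int_{\R^d}|\chi(\xi-z)\,\chi(\xi)|\,d\xi.
\]
So the right-hand side of \eqref{Displacement} is at most $\int|\chi(\xi-z)-\chi(\xi)|^2d\xi\leq\int\langle z,\nabla\chi\rangle^2$. Let $z\to0$ along the $j$-th axis, after dividing by $|z|^2$. Fatou's lemma yields $\int(y_j-x_j)^2\,d\gamma\leq\int(\partial_j\chi)^2$. Summing over $j$ and taking the infimum over $\chi$ proves the inequality.

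Finally, let $\mu,\nu$ be the one-dimensional measures of Lemma \ref{L:Examples}, item 1). The Fourier transforms of $\mu^{\otimes d}$ and $\nu^{\otimes d}$ agree on $(-1,1)^d$, and $\Wc_2^2(\mu^{\otimes d},\nu^{\otimes d})\geq\pi^2d/(1+\delta)^2$. This proves sharpness for the cube.
\end{proof}

\begin{Corollary}\label{C:kappa}
Let $1\leq p\leq2$, and let $j_a$ be the first positive zero of $J_a$. Then
\[
\frac d\e \ \leq \ \kappa_{p,d} \ \leq \ 2j_{d/2-1} \ = \ d+O(d^{1/3}).
\]
On the line, $\kappa_{p,1}=\pi$, and therefore
\[
\omega_{p,1}(\varepsilon) \ \sim \ \frac{\pi}{\sqrt{2\log(1/\varepsilon)}}\qquad\text{as }\varepsilon\to0.
\]
\end{Corollary}
\begin{proof}
Use $\Wc_p\leq\Wc_2$ and Theorem \ref{T:Dirichlet} with $D=B_{1/2}$, for which $\lambda_1(D)=4j_{d/2-1}^2$. Note that $j_{-1/2}=\pi/2$. The lower bounds come from Lemma \ref{L:Examples}, item 1), and the last claim from \eqref{Limit}.
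\end{proof}

\begin{Remark}[On the range of $p$]
The equality $\kappa_{p,1}=\pi$ fails for $p>3$. In the one-dimensional construction of Lemma \ref{L:Examples}, item 1), take $h=\pi(1+u)/(1+\delta)$ with $0<u<1$. The two measures have equal means, so under any coupling the displacement is centered and takes values in $\Lambda+h$. On this set, $|x|^p$ dominates its secant line through the two points adjacent to $0$. Letting $\delta\to0$, we get
\[
\Big(\frac{\kappa_{p,1}}{\pi}\Big)^p \ \geq \ (1-u^2)\,\frac{(1+u)^{p-1}+(1-u)^{p-1}}2 \ = \ 1+\frac{p(p-3)}2\,u^2+O(u^4).
\]
We do not know whether $\kappa_{p,1}=\pi$ for $2<p\leq3$.
\end{Remark}

\noindent We conclude with the critical regime of \cite{CMP}. Fix $p\geq1$ and $\alpha,M>0$, and let
\[
\Zc \ := \ \bigg\{\mu\in\Pc(\R^d)\colon\ \int_{\R^d}|x|^p\big(\log(1+|x|)\big)^\alpha\mu(dx)\leq M\bigg\}.
\]
For $\sigma\geq0$, with $\Nc_0=\delta_0$, consider the minimax risk
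\[
\Rc_N(\sigma) \ := \ \inf_{\tilde\mu_N}\ \sup_{\mu\in\Zc}\ \E\big[\Wc_p^p(\tilde\mu_N,\mu)\big].
\]
The infimum is over all $\Pc_p(\R^d)$-valued estimators based on $N$ independent observations with law $\mu*\Nc_\sigma$.

\begin{Theorem}\label{T:Zygmund}
Fix $\sigma\geq0$ and let $N\to\infty$.
\begin{enumerate}[\upshape 1)]
\item If $\sigma=0$ or $\alpha<p/2$, then $\Rc_N(\sigma)\sim M\,(p/\log N)^\alpha$.
\item If $\sigma>0$ and $\alpha\geq p/2$, then $\Rc_N(\sigma)\asymp(\log N)^{-p/2}$, with constants independent of $N$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Fix $\delta\in(0,1)$. Constants may depend on $p,d,\alpha,M,\sigma,\delta$, but not on $N$ or on $\mu\in\Zc$. Note that $M_p$ is bounded on $\Zc$.

\step{I}{Upper bound.} Let $R:=N^{(1-\delta)/p}$, and let $T$ be the Euclidean projection onto $\overline B_R$. Take $X\sim\mu$ independent of $Z$. Denote by $\mu'$ the law of $T(X)$ and by $\eta$ the law of $T(X+\sigma Z)$. As in \cite[Lemma 3.1]{CMP},
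\begin{equation}\label{Tail}
\Wc_p^p(\mu,\mu') \ \leq \ \E\big[|X|^p\mathbf 1_{\{|X|>R\}}\big] \ \leq \ M\bigg(\frac{p}{(1-\delta)\log N}\bigg)^\alpha.
\end{equation}
The vector $T(X+\sigma Z)-T(X)-\sigma Z$ has norm at most $2\sigma|Z|$, and it vanishes if $|X|+\sigma|Z|\leq R$. Hence
\[
\Wc_p^p(\eta,\mu'*\Nc_\sigma) \ \leq \ R^{-p}\,\E\big[(2\sigma|Z|)^p(|X|+\sigma|Z|)^p\big] \ \leq \ CN^{-(1-\delta)}.
\]
Let $\eta_N$ be the empirical measure of the projected observations. Fix $q>p$ such that $b:=(q-p)/q<\min\{1/2,p/d\}$. For such $q$, \cite[Theorem 1]{FG15} gives $\E[\Wc_p^p(\eta_N,\eta)]\leq CM_q^p(\eta)N^{-b}$. Since $M_q^q(\eta)\leq CR^{q-p}$, the right-hand side is at most $CN^{-\delta b}$. So there is $a\in(0,1)$ such that
\begin{equation}\label{Polynomial}
\big\|\Wc_p(\eta_N,\mu'*\Nc_\sigma)\big\|_{L^p} \ \leq \ CN^{-a}.
\end{equation}

If $\sigma=0$, set $\tilde\mu_N:=\eta_N$. If $\sigma>0$, let $\tilde\mu_N$ be the first term of a fixed dense sequence in $\Pc_p(\R^d)$ that minimizes $\rho\mapsto\Wc_p(\rho*\Nc_\sigma,\eta_N)$ up to an error $1/N$. Then
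\[
\Wc_p^{(\sigma)}(\tilde\mu_N,\mu') \ \leq \ 2\,\Wc_p(\eta_N,\mu'*\Nc_\sigma)+\frac1N.
\]
Apply \eqref{Sharp} with $\sigma^2\tau^2=a\log N$. No control on the moments of $\tilde\mu_N$ is required. By \eqref{Polynomial}, we get $\|\Wc_p(\tilde\mu_N,\mu')\|_{L^p}\leq C/\sqrt{\log N}$. Together with \eqref{Tail}, this gives in both cases
\begin{equation}\label{UpperRisk}
\Rc_N(\sigma)^{1/p} \ \leq \ M^{1/p}\bigg(\frac{p}{(1-\delta)\log N}\bigg)^{\alpha/p}+\frac{C\,\mathbf 1_{\{\sigma>0\}}}{\sqrt{\log N}}+\frac{C}{N^a}.
\end{equation}

\step{II}{Lower bound from the tails.} Fix an integer $m\geq1$ and a unit vector $v$. For $1\leq j\leq m$, set
\[
R_j:=\Big(\frac2\delta\Big)^jN^{1/p},\qquad c_N:=\frac{M}{(\log(1+R_m))^\alpha},\qquad w_j:=\frac{c_N}{R_j^p},\qquad\mu^{(j)}:=(1-w_j)\delta_0+w_j\delta_{R_jv}.
\]
For large $N$ these measures belong to $\Zc$. Under $\mu^{(j)}$ the law of the sample dominates $(1-w_j)^N\Nc_\sigma^{\otimes N}$, and $Nw_j\leq c_N\to0$. Averaging the risk over $j$, we obtain
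\[
\Rc_N(\sigma) \ \geq \ (1-c_N)\inf_{\rho\in\Pc_p(\R^d)}I(\rho)^p,\qquad\text{where }\ I(\rho):=\bigg(\frac1m\sum_{j=1}^m\Wc_p^p(\rho,\mu^{(j)})\bigg)^{1/p}.
\]
The annuli $A_j:=\{\delta R_j<|x|\leq2R_j\}$ are disjoint, and $(1-\delta)R_j\leq|x-R_jv|+|x|\mathbf 1_{A_j}(x)$ for every $x$. Take $L^p$ norms under an optimal coupling of $\rho$ and $\mu^{(j)}$, on the event that the second coordinate equals $R_jv$. This gives
\[
(1-\delta)\,c_N^{1/p} \ \leq \ \Wc_p(\rho,\mu^{(j)})+\bigg(\int_{A_j}|x|^p\,\rho(dx)\bigg)^{1/p}.
\]
By Minkowski's inequality in $j$, we have $(1-\delta)c_N^{1/p}\leq I(\rho)+m^{-1/p}M_p(\rho)$. Since $M_p(\mu^{(j)})=c_N^{1/p}$, we also have $M_p(\rho)\leq I(\rho)+c_N^{1/p}$. Therefore
\[
I(\rho) \ \geq \ \frac{1-\delta-m^{-1/p}}{1+m^{-1/p}}\;c_N^{1/p}.
\]
Letting $N\to\infty$, and then $m\to\infty$ and $\delta\to0$, we find $\liminf_N(\log N)^\alpha\Rc_N(\sigma)\geq Mp^\alpha$. As $\delta$ is arbitrary in \eqref{UpperRisk}, item 1) follows.

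\step{III}{Lower bound from the noise.} Let $\sigma>0$, and define $\tau$ by $\sigma^2\tau^2=32\log N$. Dilate by $1/\tau$ a fixed pair from Lemma \ref{L:Examples}, item 1), and call the resulting measures $\mu$ and $\nu$. They belong to $\Zc$ for large $N$, and $\Wc_p(\mu,\nu)\geq c/\tau$ for some $c>0$. By Lemma \ref{L:Decay} with $s=1/2$ and $r=\sigma\tau$,
\[
\big\|(\mu*\Nc_\sigma)^{\otimes N}-(\nu*\Nc_\sigma)^{\otimes N}\big\| \ \leq \ N\,2^{d+2}\,\e^{-\sigma^2\tau^2/16} \ = \ \frac{2^{d+2}}N.
\]
Every value of an estimator is at distance at least $c/(2\tau)$ from $\mu$ or from $\nu$. Hence $\Rc_N(\sigma)\geq(\frac12-o(1))\,(c/(2\tau))^p$. Together with \eqref{UpperRisk}, this proves item 2).
\end{proof}

\end{document}
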